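# Period Monotonicity, Cut Locus and Distance in Finsler and Sub-Finsler Problems on the Lie Group SH(2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimality is studied for left-invariant Finsler and sub-Finsler problems on SH(2). For a strictly convex control set with $C^1$ boundary, with no symmetry assumed, we prove that three properties are equivalent: the period of the vertical subsystem is a nonincreasing function of a Casimir invariant; every extremal with nonconstant periodic covector is optimal for exactly one period; the cut locus lies in the plane $z=0$. When the period is strictly decreasing, we describe the cut locus and count the minimizers to every point. This holds for all ellipses and ellipsoids with the origin inside, and for the standard $\ell^p$ balls, $1<p<\infty$, exactly when $p\ge2$. We also prove a finite-dimensional min–max formula for the distance, which needs neither monotonicity, nor smoothness, nor strict convexity.

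## 1 Introduction

This work deals with left-invariant time-optimal problems on SH(2), the group of motions of the pseudo-Euclidean plane, also known as Sol. When the control set is a disc, the problem is sub-Riemannian. Butt, Sachkov and Bhatti integrated its extremals [1], studied the Maxwell and conjugate times [2], and found the cut time, the cut locus and the optimal synthesis [3]. Their proof uses seven reflections and explicit formulas in elliptic functions. Coiculescu and Schwartz [4] obtained the analogous result for the standard Riemannian metric; see also Troyanov [5].

On related non-unimodular groups the period bounds the cut time from above [6, 7], and Coiculescu [6] proved equality for one such group. For general convex control sets, the minimizers on the Heisenberg group go back to Busemann [8] and Berestovskii [9]. On SH(2), Ardentov, Lokutsievskiy and Sachkov [10] integrated the sub-Finsler vertical subsystem. We know of no earlier determination of the cut time or the cut locus on SH(2) for a non-quadratic norm.

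Here we replace the disc of [3] by any strictly convex set with $C^1$ boundary, of dimension two or three, and find when the conclusions of [3] survive. The cut time equals the period, and the cut locus is planar, if and only if the period is nonincreasing (Theorem 4.2). If it is strictly decreasing, we obtain the whole cut locus and the number of minimizers (Theorem 5.1). We verify this condition for all left-invariant Randers and sub-Randers metrics (Theorem 6.1) and for the $\ell^p$ norms with $2\le p<\infty$. For $1<p<2$ the cut locus leaves the plane (Theorem 6.2), so the problem of [3] is a borderline case.

Without monotonicity we find the cut time explicitly for only part of the extremals (Theorem 4.1). For the others it is determined implicitly by the distance formula of Theorem 5.2, which also covers polygons and polyhedra. Conjugate points are not discussed, since the exponential mapping need not be differentiable.

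The upper bound on the cut time adapts the "partner" argument of [4], and monotonicity of the period is already an ingredient of [4, 6]. For the lower bound we compare a trajectory with the extremal of the same vertical extent. This is modelled on Schmidt's proof of the isoperimetric inequality [11].

Section 2 states the problem and recalls known facts. Sections 3 and 4 give the upper bound and the criterion for equality. Section 5 treats the cut locus, the synthesis and the distance. Particular control sets are studied in Section 6, and Section 7 concludes.

## 2 Previous Work

### 2.1 Problem Statement

We write $M=\mathrm{SH}(2)$ as $\mathbb R^3$ with the product $(x,y,z)(x',y',z')=(x+e^zx',\,y+e^{-z}y',\,z+z')$. Our $x,y$ are the sum and the difference of the first two coordinates of [3]. The problem is
$$\dot x=u_1e^z,\qquad \dot y=u_2e^{-z},\qquad \dot z=u_3,\qquad u\in U,\tag{2.1}$$
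$$q(0)=q_0=(0,0,0),\qquad q(t_1)=q_1,\qquad t_1\to\min.\tag{2.2}$$
The minimal time is denoted by $d(q_1)$. Throughout, $U$ is a compact convex set of one of two kinds:

- **(F)** $U\subset\mathbb R^3$ has the origin in its interior;
- **(SF)** $U$ has the origin in its interior relative to the plane $u_1=u_2$, and lies in that plane.

An automorphism carries any bracket generating plane to $u_1=u_2$. So these cases cover all left-invariant Finsler and sub-Finsler structures, reversible or not. The problem of [3] is $U=\{(v_1,v_1,v_2)\mid v_1^2+v_2^2\le1\}$.

We call $U$ *regular* if it is strictly convex and has $C^1$ boundary in its linear span. The *range* of a trajectory is the interval of values of $z$ on it.

### 2.2 Known Results

By the Rashevsky–Chow and Filippov theorems [12], $d$ is finite and continuous and minimizers exist. Trajectories from $q_0$ of bounded duration have uniformly convergent subsequences, with trajectories as limits. In particular, limits of minimizers are minimizers.

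Let $H(h)=\max_{u\in U}\langle h,u\rangle$. By the Pontryagin maximum principle [12], a minimizer carries a nonzero covector $h(t)$ with
$$\dot h_1=u_3h_1,\quad \dot h_2=-u_3h_2,\quad \dot h_3=u_2h_2-u_1h_1,\qquad \langle h,u\rangle=H(h)=\text{const}.\tag{2.3}$$
The function $H$ vanishes only at $0$ in case (F), and only at covectors $(\delta,-\delta,0)$ in case (SF). A solution of the differential equations (2.3) of the latter form satisfies $\delta u_1=\delta u_3=0$, so it is zero unless the trajectory is constant. We may therefore take $h(t)\in C=\{H=1\}$.

If $U$ is regular, then $H$ is $C^1$ where it is positive, and $u=\nabla H(h)$. If $(a,b)=(h_1,h_2)(0)$, then, as in the Riemannian case [5],
$$h_1=ae^z,\qquad h_2=be^{-z},\qquad h_3+ax-by=\text{const}.\tag{2.4}$$

For the disc, (2.3) is a pendulum. With $k$ its elliptic modulus, the cut time found in [3] is $4K(k)$ for oscillations, $4kK(k)$ for rotations, $2\pi$ at the stable equilibria, and $+\infty$ otherwise. The cut locus consists of four regions of the plane $z=0$. Their interior points are reached by two minimizers, and all other points of $M$ by one. We do not use these results; they are recovered in Section 6.2.

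## 3 Upper Bound on Cut Time

Our scheme has three steps.

1. We split $C$ into four families of closed curves and a residual set.
2. We express the period, and the endpoint after one period, through one function $S$.
3. We bound the duration of any trajectory from below in terms of $S$ (Section 4).

### 3.1 The Width Function

For $\xi=(h_1,h_2)$ put
$$\nu(\xi)=\min_{h_3}H(\xi,h_3),\qquad D=\{\nu\le1\}.$$
The function $\nu$ is convex and positively homogeneous. It vanishes only at $0$ in case (F), and only on the line $h_1+h_2=0$ in case (SF). For $\xi\in D$ write
$$\{h_3\mid H(\xi,h_3)\le1\}=[g_-(\xi),g_+(\xi)],\qquad w=g_+-g_-.$$
The functions $g_+,-g_-,w$ are bounded and concave, and $w>0$ in the interior of $D$. The surface $C$ contains the graphs of $g_\pm$. We say that $(\xi,h_3)$ *lies over* $\xi$.

From now on $U$ is regular, except in Lemma 4.1 and Theorem 5.2. Uniqueness of supporting hyperplanes gives, for $h,h'\in C$ and $u\in U$,
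$$\langle h,u\rangle=\langle h',u\rangle=1\quad\Longrightarrow\quad h=h'\text{ on }\operatorname{span}U.\tag{3.1}$$
So $C$ contains no segment parallel to the $h_3$-axis. Hence $w=0$ on $\partial D$, the functions $g_\pm$ are continuous on $D$, and $C$ is the union of their graphs. By convexity, $u_3=\partial H/\partial h_3$ vanishes over $\partial D$. Over the interior of $D$ it is positive on the upper graph and negative on the lower one.

### 3.2 Decomposition in the Preimage of the Exponential Mapping

Let $C_0=C\cap\{h_1h_2=0\}$. The rest of $C$ splits into four sets $C_\sigma$ according to the signs $\sigma=(\sigma_1,\sigma_2)$ of $h_1,h_2$. We usually omit the index $\sigma$ on the objects defined below. On $C_\sigma$ write
$$\xi=m\,n(\theta),\qquad n(\theta)=\tfrac12(\sigma_1e^\theta,\sigma_2e^{-\theta}),\qquad m=2\sqrt{|h_1h_2|}.$$
By (2.4), the Casimir invariant $m$ and the difference $\theta-z$ are constant along extremals.

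**Lemma 3.1.** *The function $f(\theta)=\nu(n(\theta))$ is strictly convex and tends to $+\infty$ as $\theta\to\pm\infty$.*

*Proof.* Since $n(\theta-\delta)+n(\theta+\delta)=2n(\theta)\cosh\delta$, we have $f(\theta-\delta)+f(\theta+\delta)\ge2f(\theta)\cosh\delta$. As $f\ge0$ has at most one zero, it is strictly convex. The limits hold because $\nu$ is positive on the four open coordinate half-axes. □

Let $\theta^*$ be the minimum point of $f$, and put
$$m^*=1/f(\theta^*)\in(0,+\infty],\qquad I(m)=\{\theta\mid f(\theta)\le1/m\}.$$
We have $m^*=+\infty$ exactly in case (SF) with $\sigma_1\ne\sigma_2$. For $0<m<m^*$ the segment $I(m)$ has $\theta^*$ in its interior, and its length decreases continuously and strictly from $+\infty$ to $0$.

For these $m$, the level set $C_\sigma(m)\subset C_\sigma$ is the closed curve formed by the two graphs over $I(m)$. If $m^*<\infty$, then $C_\sigma(m^*)$ is a single point $\lambda^*_\sigma$.

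**Lemma 3.2.** *For each $\lambda\in C$, the system (2.1), (2.3) has a unique solution with $q(0)=q_0$, $h(0)=\lambda$, and $\operatorname{Exp}(\lambda,t)=q(t)$ is continuous. Each curve $C_\sigma(m)$, $m<m^*$, is a periodic orbit of (2.3). The only equilibria with $\xi\ne0$ are the points $\lambda^*_\sigma$.*

*Proof.* On $C_\sigma$ put $r=h_3/m$. Then (2.3) is the Hamiltonian system of the $C^1$ function $\mathcal H(\theta,r)=H(n(\theta),r)$ on the level $\mathcal H=1/m$.

Where $\mathcal H_r=0$, the function $\mathcal H(\cdot,r)$ touches $f$ from above, so $\mathcal H_\theta=f'(\theta)$. Thus the only possible critical point is $\lambda_\sigma^*$, which is a whole level set. Every other level is a $C^1$ curve with a continuous nowhere vanishing tangent field. On it solutions are unique, by separation of variables.

If $\lambda\in C_0$ and $\xi\ne0$, the same argument applies with $n(\theta)$ replaced by $(\pm e^\theta,0)$ or $(0,\pm e^{-\theta})$, and there is no critical point. If $\xi=0$, then $h$ is constant. Solutions exist for all time since $u$ is bounded. For a continuous vector field, uniqueness implies continuous dependence on initial data [13, Ch. V]. □

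Define
$$t_{\rm cut}(\lambda)=\sup\{t\ge0\mid d(\operatorname{Exp}(\lambda,t))=t\},$$
$$\mathrm{Cut}=\{\operatorname{Exp}(\lambda,t_{\rm cut}(\lambda))\mid 0<t_{\rm cut}(\lambda)<\infty\}.$$

### 3.3 Endpoints after One Period

Let $T(m)$ be the period of $C_\sigma(m)$. Put
$$S(m)=\int_{I(m)}w(m\,n(\theta))\,d\theta,\qquad P(\rho,\theta)=(\sigma_1\rho e^{-\theta},\ \sigma_2\rho e^{\theta},\ 0),$$
so that $S(m)=0$ for $m\ge m^*$. Since $w$ is bounded, $S\to0$ as $m\to m^*$. Since $w(0)>0$, Fatou's lemma gives $S\to+\infty$ as $m\to0$.

**Lemma 3.3.** *The function $S$ is $C^1$ on $(0,m^*)$. If $\lambda\in C$ lies over $m\,n(\theta)$ and $m<m^*$, then*
$$T(m)=S(m)-mS'(m),\qquad \operatorname{Exp}(\lambda,T(m))=P(-S'(m),\theta).\tag{3.2}$$
*If $m^*<\infty$, then*
$$\operatorname{Exp}(\lambda^*_\sigma,t)=P(t/m^*,\theta^*).\tag{3.3}$$
*Moreover, $S$ is convex (strictly convex) on $(0,m^*)$ if and only if $T$ is nonincreasing (strictly decreasing).*

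*Proof.* The region $\{\mathcal H\le E\}$ has area $E\,S(1/E)$. By the coarea formula, the derivative of this area is $\oint ds/|\nabla\mathcal H|=T(1/E)$, which is continuous in $E$. This proves the formula for $T$. It also proves the last assertion, because $S(m)$ and $E\,S(1/E)$ are (strictly) convex simultaneously.

After one period, $z=0$ and $ax=by$ by (2.4). Integrating
$$1=a\dot x+b\dot y+h_3\dot z\tag{3.4}$$
gives $T=ax+by+S$. Hence $ax=by=-mS'/2$, which is the endpoint formula. For $\lambda^*_\sigma$ the same identities give $z=0$ and $ax=by=t/2$. □

For the standard Riemannian metric, the direction of the endpoint in (3.2) is given by the Reciprocity Lemma of [4].

**Lemma 3.4.** *If $0<t_1<t_{\rm cut}(\lambda)$, then there is only one minimizer to $\operatorname{Exp}(\lambda,t_1)$.*

*Proof.* Fix $t_2\in(t_1,t_{\rm cut}(\lambda))$. Continue any minimizer to this point by $\operatorname{Exp}(\lambda,t)$, $t\in[t_1,t_2]$. The result is a minimizer, so it has a covector $h'(t)\in C$. Let $h(t)$ be the covector of $\operatorname{Exp}(\lambda,\cdot)$.

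By (3.1), $h-h'$ annihilates $\operatorname{span}U$ on $[t_1,t_2]$. It solves the linear equations (2.3) there, so it vanishes, as noted in Section 2.2. By Lemma 3.2, $h=h'$ on $[0,t_2]$. □

**Proposition 3.1.** *If $\lambda\in C_\sigma(m)$ and $m<m^*$, then $t_{\rm cut}(\lambda)\le T(m)$.*

*Proof.* If $\theta$ is interior to $I(m)$, two covectors lie over $m\,n(\theta)$. Their trajectories start with opposite signs of $\dot z$ and meet at time $T(m)$, by (3.2). Now apply Lemma 3.4.

If $\theta$ is an endpoint of $I(m)$, an optimal arc longer than $T(m)$ would contain an optimal subarc, still longer than $T(m)$, starting at an interior value of $\theta$. By left invariance this has just been excluded. □

## 4 Lower Bound and Cut Time

### 4.1 An Estimate for Trajectories with a Given Range

Let $q_1=(x_1,y_1,z_1)$, and let $J$ be a compact interval containing $0$ and $z_1$. For $(a,b)\in\mathbb R^2$ write $\xi_s=(ae^s,be^{-s})$. On the set $D_J=\{(a,b)\mid \xi_s\in D\text{ for all }s\in J\}$ define
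$$\Phi(J;a,b)=ax_1+by_1+\int_Jw(\xi_s)\,ds+\int_0^{z_1}g(\xi_s)\,ds,\tag{4.1}$$
where $g=g_-$ if $z_1\ge0$, and $g=g_+$ if $z_1<0$.

**Lemma 4.1.** *Let $U$ be of kind (F) or (SF), not necessarily regular. A trajectory from $q_0$ to $q_1$ with range $J$ has duration $t_1\ge\Phi(J;a,b)$ for all $(a,b)\in D_J$.*

*If $U$ is regular, $J\ne\{0\}$, the trajectory is $\operatorname{Exp}(\lambda,\cdot)$, and equality holds, then $\lambda$ lies over $(a,b)$.*

*Proof.* Let $z_1\ge0$. Pair $u(t)$ with $(\xi_z,g_+(\xi_z))\in C$ when $\dot z>0$, and with $(\xi_z,g_-(\xi_z))\in C$ otherwise. This gives
$$1\ge a\dot x+b\dot y+g_-(\xi_z)\dot z+w(\xi_z)\max(\dot z,0).\tag{4.2}$$
Every interior height of $J$ other than $0$ is crossed upwards: the positive ones before $z$ reaches its maximum, and the negative ones after it reaches its minimum. So the last term integrates to at least $\int_Jw(\xi_s)\,ds$, and the inequality follows. For $z_1<0$, write the last two terms as $g_+\dot z+w\max(-\dot z,0)$ and use downward crossings.

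In the case of equality, (4.2) is an equality almost everywhere. Let $\lambda$ lie over $(a',b')$. Since $(1,1,0)\in\operatorname{span}U$, (3.1) gives $ae^s+be^{-s}=a'e^s+b'e^{-s}$ on $J$. Hence $(a,b)=(a',b')$. □

### 4.2 Distance in the Plane $z=0$

For $\rho>0$ put
$$L(\rho)=\min_{m>0}\,\bigl(S(m)+\rho m\bigr),$$
and let $Z(\rho)\subset(0,m^*]$ be the set of minimum points. For any fixed $\bar m\in(0,m^*)$,
$$Z(\rho)\subset(0,\bar m)\ \text{ for large }\rho,\qquad Z(\rho)\subset(\bar m,\infty)\ \text{ for small }\rho.\tag{4.3}$$
The first inclusion holds because $\rho m\le S(\bar m/2)+\rho\bar m/2$ on $Z(\rho)$. The second holds because $L(\rho)\to0$ as $\rho\to0$, while $\inf_{(0,\bar m]}S>0$.

**Proposition 4.1.** *For $\rho>0$ we have $d(P(\rho,\theta))\ge L(\rho)$. Equality holds if and only if $\theta\in I(m)$ for some $m\in Z(\rho)$. In that case the initial covectors of the minimizers are exactly the points of $C$ lying over $m\,n(\theta)$ with $m\in Z(\rho)$. In particular, $d(P(\rho,\theta^*))=L(\rho)$.*

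*Proof.* Let $\operatorname{Exp}(\lambda,\cdot)$ be a minimizer to $P(\rho,\theta)$, with range $J$.

If $J\ne\{0\}$, choose $m<m^*$ and $\theta_0$ so that $I(m)=\theta_0+J$. Lemma 4.1 with $(a,b)=m\,n(\theta_0)$ gives
$$d(P(\rho,\theta))\ge S(m)+\rho m\cosh(\theta-\theta_0)\ge L(\rho).$$
Equality throughout forces $\theta_0=\theta$ and $m\in Z(\rho)$, and then $\lambda$ lies over $m\,n(\theta)$.

If $J=\{0\}$, then $\xi$ is a constant point of $\partial D$, so $\lambda$ is an equilibrium. By (3.3), $\lambda=\lambda_\sigma^*$ and $\theta=\theta^*$. The duration is $\rho m^*\ge L(\rho)$, with equality only if $m^*\in Z(\rho)$.

Conversely, let $\lambda\in C$ lie over $m\,n(\theta)$ with $m\in Z(\rho)$. Then $S'(m)=-\rho$ or $m=m^*$. By (3.2) or (3.3), its trajectory reaches $P(\rho,\theta)$ at time $S(m)+\rho m=L(\rho)$. □

### 4.3 Cut Time

Put $\rho^*=\inf_{0<m<m^*}S(m)/(m^*-m)$ if $m^*<\infty$, and $\rho^*=0$ otherwise. Define
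$$\mathbf t(\lambda)=\begin{cases}T_\sigma(m),&\lambda\in C_\sigma(m),\ m<m^*,\\ m^*\rho^*,&\lambda=\lambda_\sigma^*,\\ +\infty,&\lambda\in C_0.\end{cases}$$

**Theorem 4.1.** *Let $U$ be regular.*

1. *We have $t_{\rm cut}\le\mathbf t$ on $C$, with equality on $C_0$ and at the points $\lambda_\sigma^*$.*
2. *For $0<m<m^*$, equality holds at all points of $C_\sigma(m)$ if and only if the tangent line to $S_\sigma$ at $m$ is nowhere above the graph of $S_\sigma$ on $(0,\infty)$.*

*Proof.* We begin with item 2. Put $\rho=-S'(m)$. Since $S(m)>0$ and $S$ tends to $0$ at $m^*$, the tangent condition means that $\rho>0$ and $m\in Z(\rho)$. If it holds, Propositions 3.1 and 4.1 give $t_{\rm cut}=T(m)$ on $C_\sigma(m)$.

Conversely, take $\lambda$ over $(a,b)=m\,n(\theta^*)$ and suppose that its trajectory is optimal up to time $T(m)$. The endpoint is $P(\rho,\theta^*)$, so $\rho\ne0$. If $\rho>0$, then $S(m)+\rho m=T(m)=L(\rho)$ by Proposition 4.1, as required.

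It remains to exclude $\rho<0$, which we do by constructing a shorter trajectory. For an endpoint $(x,y,0)$ put $A=ax+by$ and $B=ax-by$. Our trajectory has $A=A_0=m\rho<0$ and $B=0$. Modify it in two ways.

- Delete the arc above a height just below the maximum of $z$, and let $s$ be its duration. By (3.4), $A$ decreases by $s-\kappa$, where $\kappa=\int h_3\dot z\,dt$ is taken over this arc. Here $\kappa$ is an integral of $w$, so $\kappa>0$. Also $\kappa=o(s)$, since $\dot z=0$ at the top.
- At the lowest point, where $u_3=0$, hold the control constant for an extra time $s'\in[0,s]$. Then $A$ increases by $s'$.

Now $A=A_0-s+s'+\kappa$ and $B=O(s)$. For small $s$, the quantity $A^2-B^2=4abxy$ is greater than $A_0^2$ at $s'=0$ and less than $A_0^2$ at $s'=s$. So for some $s'<s$ we get a trajectory shorter than $T(m)$ that ends at $P(\rho,\theta^*+\delta)$ with $\delta=O(s)$.

A cyclic shift of its control conjugates the endpoint, replacing $(x,y,0)$ by $(e^{-\zeta}x,e^\zeta y,0)$. Here $\zeta$ is the height at the new starting instant. Since $\dot z$ has the same nonzero sign near both ends, all small $\zeta$ occur. Thus a shorter trajectory reaches $P(\rho,\theta^*)$, a contradiction.

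We turn to item 1. By (3.3) and Proposition 4.1, the trajectory of $\lambda_\sigma^*$ is optimal up to time $\rho m^*$ if and only if $\rho m^*\le S(m)+\rho m$ for all $m$. This means $\rho\le\rho^*$.

A point $\lambda\in C_0$ is the end of a path in some $C_\sigma$, along which $m\to0$. Take $\rho_k\to\infty$ and $m_k\in Z(\rho_k)$. By (4.3), $m_k\to0$, so for large $k$ the path contains points $\lambda_k\in C_\sigma(m_k)$ tending to $\lambda$. Their trajectories are optimal up to the times $T(m_k)\ge S(m_k)\to\infty$. Continuity of $\operatorname{Exp}$ and $d$ gives $t_{\rm cut}(\lambda)=+\infty$. The remaining inequality is Proposition 3.1. □

**Theorem 4.2.** *For a regular $U$ the following conditions are equivalent:*

- *(a) the four functions $T_\sigma$ are nonincreasing;*
- *(b) $t_{\rm cut}=\mathbf t$ on $C$;*
- *(c) $\mathrm{Cut}\subset\{z=0\}$;*
- *(d) every point with $z\ne0$ is reached by exactly one minimizer.*

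*Proof.* Under (a), each $S_\sigma$ is convex and positive on $(0,m^*)$ and tends to $0$ at $m^*$. It is therefore convex on $(0,\infty)$, and Theorem 4.1 gives (b). Next, (b) implies (c) by Lemma 3.3, and (c) implies (d) by Lemma 3.4.

Suppose that (a) fails, so that some $S=S_\sigma$ is not convex on $(0,m^*)$. Then $S$ has no supporting line at some $\bar m\in(0,m^*)$, and $\bar m$ belongs to no $Z(\rho)$. By (4.3), there are $\rho_1<\rho_2$ with $Z(\rho_1)\subset(\bar m,\infty)$ and $Z(\rho_2)\subset(0,\bar m)$.

Call the length of the range of a trajectory its *amplitude*, and let $\bar\ell=|I(\bar m)|$. Consider the minimizers to the points
$$P(\rho,\theta^*)+(0,0,\varepsilon),\qquad \rho\in[\rho_1,\rho_2].$$
For $\varepsilon=0$ their amplitudes are $|I(m)|$, $m\in Z(\rho)$, by Proposition 4.1. So none equals $\bar\ell$, all are smaller than $\bar\ell$ at $\rho_1$, and all are larger at $\rho_2$. By compactness of minimizers, these three properties persist for small $\varepsilon\ne0$.

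Fix such an $\varepsilon$. The set of $\rho$ admitting a minimizer of amplitude $\le\bar\ell$ is closed and nonempty. So is the corresponding set for amplitude $\ge\bar\ell$. The two sets cover $[\rho_1,\rho_2]$, so they meet. At a common point there are two different minimizers, and (d) fails. □

## 5 Cut Locus and Optimal Synthesis

### 5.1 Strictly Decreasing Period

If $T_\sigma$ is strictly decreasing, then $S_\sigma$ is strictly convex on $(0,m^*)$. In this case $\rho(m)=-S_\sigma'(m)$ is a decreasing homeomorphism of $(0,m^*)$ onto $(\rho^*,\infty)$.

**Theorem 5.1.** *Let $U$ be regular and let $T_\sigma$ be strictly decreasing. Then $t_{\rm cut}=\mathbf t$ on $C_\sigma$. The cut points of these extremals form the set $\mathrm{Cut}_\sigma$ consisting of the points*
$$P(\rho(m),\theta),\qquad 0<m<m^*,\quad\theta\in I(m),\tag{5.1}$$
*together with $P(\rho^*,\theta^*)$ if $\rho^*>0$.*

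1. *A point (5.1) with $\theta$ interior to $I(m)$ is reached by exactly two minimizers. Their initial covectors are the two points of $C$ over $m\,n(\theta)$.*
2. *Every other point of $\mathrm{Cut}_\sigma$ is reached by exactly one minimizer.*
3. *If all four $T_\sigma$ are strictly decreasing, then the sets $\mathrm{Cut}_\sigma$ are the four connected components of $\mathrm{Cut}$, and every point outside them is reached by exactly one minimizer.*

*Proof.* The cut time and the cut points are given by Theorem 4.1 and Lemma 3.3. Strict convexity gives $Z(\rho(m))=\{m\}$, and $Z(\rho^*)=\{m^*\}$ if $\rho^*>0$. So items 1 and 2 follow from Proposition 4.1. Each $\mathrm{Cut}_\sigma$ is connected and lies in its own open quadrant of the plane $z=0$. Together with Lemma 3.4, this gives item 3. □

### 5.2 Arbitrary Convex Control Sets

The next theorem reduces the general problem to a concave maximization in two variables, followed by a minimization in two variables.

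**Theorem 5.2.** *Let $U$ be of kind (F) or (SF), not necessarily regular. For every $q_1\in M$,*
$$d(q_1)=\min_J\ \sup_{(a,b)\in D_J}\Phi(J;a,b),$$
*where $J$ runs over the compact intervals containing $0$ and $z_1$. The minimum is attained exactly at the ranges of the minimizers to $q_1$.*

*If $U$ is regular and $J\ne\{0\}$ attains the minimum, then the supremum is attained at a unique $(a,b)$. The minimizers with range $J$ are then given by one or both of the initial covectors $(a,b,g_\pm(a,b))$.*

*Proof.* Denote the supremum by $F(J)$. If $J$ is the range of a minimizer, then $F(J)\le d(q_1)$ by Lemma 4.1. We show that for every $J$ with $F(J)<\infty$ there are trajectories to $q_1$ with range $J$ and durations tending to $F(J)$. This gives $d(q_1)\le F(J)$. In case of equality, a limit of these trajectories is a minimizer with range $J$.

Let $N$ be the Minkowski functional of $U$, equal to $+\infty$ outside $\operatorname{span}U$. If $J=\{0\}$, then $F(J)=N(x_1,y_1,0)$ is the duration of the straight segment.

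Let $J=[\alpha,\beta]$ with $\alpha<\beta$. Let $\zeta(\tau)$, $\tau\in[0,1]$, be a piecewise linear path through $0,\alpha,\beta,z_1$ in this order if $z_1\ge0$, and through $0,\beta,\alpha,z_1$ if $z_1<0$. Put
$$G(x,y)=\inf\left\{\int_0^1N(v_1,v_2,\dot\zeta)\,d\tau\ \Big|\ v\in L^\infty,\ \int_0^1v_1e^\zeta d\tau=x,\ \int_0^1v_2e^{-\zeta}d\tau=y\right\}.$$
After reparametrization, each competitor of finite cost is a trajectory to $(x,y,z_1)$ with range $J$, whose duration is its cost.

The function $G$ is convex. It is finite on $\mathbb R^2$, since the vectors $(e^s,e^{-s})$, $s\in J$, span the plane. Hence it equals its biconjugate [14, Theorem 12.2]:
$$G(x_1,y_1)=\sup_{a,b}\left(ax_1+by_1+\int_0^1\inf_{v\in\mathbb R^2}\bigl[N(v,\dot\zeta)-\langle\xi_\zeta,v\rangle\bigr]d\tau\right).$$
The infimum passes under the integral by monotone convergence, applied to finite subsets of a countable dense set of admissible values of $v$.

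The sublinear function $r\mapsto\inf_v[N(v,r)-\langle\xi,v\rangle]$ has the linear minorant $rh_3$ exactly when $H(\xi,h_3)\le1$. So it equals $\max(rg_-(\xi),rg_+(\xi))$ for $\xi\in D$, and $-\infty$ for $\xi\notin D$. By the choice of $\zeta$, the expression in parentheses is $\Phi(J;a,b)$ on $D_J$ and $-\infty$ elsewhere. Thus $G(x_1,y_1)=F(J)$, as required.

For regular $U$ and $J\ne\{0\}$, the function $\Phi$ is continuous on the compact set $D_J$. If $F(J)=d(q_1)$, each maximum point gives equality in Lemma 4.1 for each minimizer with range $J$. The last assertions follow from that lemma. □

## 6 Particular Control Sets

### 6.1 Sub-Finsler Rotations

For the disc, the sets $C_\sigma$ with $\sigma_1\ne\sigma_2$ correspond to rotations of the pendulum. This part of the result of [3] holds for every regular planar control set.

**Proposition 6.1.** *Let $U$ be regular of kind (SF), and let $\sigma_1\ne\sigma_2$. Then $T_\sigma$ is strictly decreasing.*

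*Proof.* Here $w$ is a concave function of $r=h_1+h_2=\pm m\sinh\theta$ on a segment $[r_-,r_+]$ with $r_-<0<r_+$. It vanishes at both ends, and
$$S(m)=\int_{r_-}^{r_+}\frac{w(r)\,dr}{\sqrt{r^2+m^2}}.$$
Let $\varphi(r)=r^2/\sqrt{r^2+m^2}$. Direct differentiation gives $m^2\partial_m^2(r^2+m^2)^{-1/2}=\varphi''(r)$.

Let $l$ be the affine function equal to $\varphi$ at $r_\pm$. Since $\varphi(r)/|r|$ increases with $|r|$ and $l(0)>0$, we have $\varphi<l$ on $(r_-,r_+)$. Integrating by parts twice,
$$m^2S''(m)=\int w\,(\varphi-l)''\,dr=\int(\varphi-l)\,dw'>0,$$
because $dw'$ is a nonzero negative measure. The boundary terms vanish, since $|w'(r)(r-r_\pm)|\le w(r)$ near $r_\pm$. Now apply Lemma 3.3. □

### 6.2 Ellipses and Ellipsoids

These control sets, with arbitrary centre, give the left-invariant Randers and sub-Randers metrics.

**Theorem 6.1.** *Let $U$ be a solid ellipsoid of kind (F) or a filled ellipse of kind (SF). Then all four $T_\sigma$ are strictly decreasing. Hence $t_{\rm cut}=\mathbf t$, and Theorem 5.1 describes the whole cut locus.*

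*Proof.* The polar set $\{H\le1\}$ is an ellipsoid or an elliptic cylinder. So $w=\sqrt Q$ and $D=\{Q\ge0\}$, where $Q$ is a concave polynomial of degree two with $Q(0)>0$. Fix $\sigma$ and $m_0<m^*$. We prove that $S''(m_0)>0$.

(1) *Normal form.* Rescale $m$ and shift $\theta$ so that $m_0=1$ and $I(1)=[-\ell,\ell]$. Choose linear coordinates $(X,Y)$ in which $m\,n(\theta)=(m\cosh\theta,m\sinh\theta)$, and put $c=\cosh\ell$. Since $Q$ vanishes at $(c,\pm\sinh\ell)$,
$$Q=\eta(X^2-Y^2-1)+(c-X)R,\qquad R=\mu X+\omega Y+\kappa.$$
Concavity means $0\le\eta\le\mu$ and $\omega^2\le4\eta(\mu-\eta)$. As $Q$ has degree two, $\mu>0$, and we scale $Q$ so that $\mu=1$. Together with $Q(0)>0$, this gives
$$0\le\eta<c\kappa,\qquad \omega^2\le4\eta(1-\eta)\le1.\tag{6.1}$$
In particular, $R>0$ on the branch $m=1$, and the zeros $\theta=\pm\ell$ of $Q$ on it are simple.

(2) *Second derivative.* Write $Q(m\,n(\theta))=Q_0+mQ_1-m^2Q_2$. For $m$ near $1$, $S(m)$ is half the integral of $\sqrt Q\,d\theta$ over a fixed complex contour around $[-\ell,\ell]$. We denote such half-integrals by $\mathrm{f.p.}\!\int$. Differentiating twice,
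$$S''(1)=-\frac14\,\mathrm{f.p.}\!\int_{-\ell}^{\ell}\frac{Q_1^2+4Q_0Q_2}{Q^{3/2}}\,d\theta.$$
The numerator is a nonzero positive semidefinite quadratic form in $(X,Y)$. So it suffices to prove, for every nonzero real linear form $\Lambda(X,Y)$, that
$$\mathrm{f.p.}\!\int_{-\ell}^{\ell}\frac{\Lambda^2\,d\theta}{((c-X)R)^{3/2}}<0.\tag{6.2}$$

(3) *Change of variable.* Put $s_\pm=\sinh\frac{\ell\pm\theta}2\big/\sinh\ell$. On the branch $m=1$,
$$1=s_+^2+s_-^2+2cs_+s_-,\qquad X=c(s_+^2+s_-^2)+2s_+s_-,\qquad Y=(s_+^2-s_-^2)\sinh\ell,$$
$$c-X=2s_+s_-\sinh^2\ell,\qquad d\theta=2\sinh\ell\,(s_-ds_+-s_+ds_-).$$
So $\Lambda$, $R$ and $c-X$ are quadratic forms in $(s_+,s_-)$, and the differential form in (6.2) depends only on the ratio $s_+:s_-$. Let
$$R_\pm=c+\kappa\pm\omega\sinh\ell,\qquad \Pi=\sqrt{R_+R_-},$$
$$\gamma=\frac{1+c\kappa}{\Pi},\qquad e_1=\frac{c+\kappa}{c\Pi},\qquad e_2=\frac{\omega\sinh\ell}{c\Pi}.$$
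Write the values of $\Lambda$ at $\theta=\pm\ell$ as $(A\pm B)R_\pm$. Substitute $s_\pm=(1\pm\tau)/(2\sqrt{R_\pm})$ and put $v=1-\tau^2$. The quadratic forms become
$$R=1+\tfrac12(\gamma-1)v,\qquad \Lambda=(1-v)A+\tfrac v2\bigl((1+e_1)A+e_2B\bigr)+B\tau.$$
The left side of (6.2) is a positive multiple of $\mathrm{f.p.}\!\int_{-1}^1\Lambda^2R^{-3/2}v^{-3/2}d\tau$.

Only the even part $\Lambda^2_{\rm ev}$ of $\Lambda^2$ contributes. Also $\mathrm{f.p.}\!\int_{-1}^1v^{-3/2}d\tau=0$, since the primitive $\tau/\sqrt v$ is single-valued on the contour. The integral therefore equals the convergent integral
$$\int_{-1}^1\bigl(\Lambda^2_{\rm ev}R^{-3/2}-A^2-B^2\bigr)v^{-3/2}\,d\tau.$$
Convexity of the square, the Cauchy–Schwarz inequality and Bernoulli's inequality give
$$\frac{\Lambda^2_{\rm ev}}{A^2+B^2}\le1-v+v\,\frac{(1+e_1)^2+e_2^2}4,\qquad R^{3/2}\ge1-v+v\,\frac{1+3\gamma}4.$$
Hence (6.2) follows from
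$$e_1^2+e_2^2<3\gamma-2e_1.\tag{6.3}$$

(4) *Proof of (6.3).* We have
$$c^2\Pi^2(1-e_1^2-e_2^2)=(c^2-1)\bigl[(c+\kappa)^2-\omega^2(c^2+1)\bigr].$$
By (6.1), the bracket is at least
$$(c+\eta/c)^2-4\eta(1-\eta)(c^2+1)=\bigl((1-2\eta)c-\eta/c\bigr)^2\ge0.$$
Thus $e_1^2+e_2^2\le1$. Next, $c\Pi(3\gamma-2e_1)=c+\kappa+3\kappa(c^2-1)>0$. Since $\omega^2<4c\kappa$, the square of this number exceeds
$$(c+\kappa)^2+\omega^2(c^2-1)=c^2\Pi^2(e_1^2+e_2^2).$$
Therefore $3\gamma-2e_1>\sqrt{e_1^2+e_2^2}\ge e_1^2+e_2^2$. □

For the disc, $w=2\sqrt{1-(h_1+h_2)^2}$. In terms of the complete elliptic integrals $K$ and $E$ we get
$$\sigma_1=\sigma_2:\qquad k^2=1-m^2,\quad T=4K(k),\quad \rho=\frac{4E(k)}{\sqrt{1-k^2}},\quad m^*\rho^*=2\pi;$$
$$\sigma_1\ne\sigma_2:\qquad k^2=\frac1{1+m^2},\quad T=4kK(k),\quad \rho=\frac{4\bigl(E(k)-(1-k^2)K(k)\bigr)}{\sqrt{1-k^2}}.$$
With Theorem 5.1, this recovers the cut time, the cut locus and the number of minimizers found in [3].

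### 6.3 The $\ell^p$ Balls

**Theorem 6.2.** *Let $1<p<\infty$, and let $U$ be one of the sets*
$$\{(v_1,v_1,v_2)\mid|v_1|^p+|v_2|^p\le1\},\qquad\{u\mid|u_1|^p+|u_2|^p+|u_3|^p\le1\}.$$

1. *If $p\ge2$, then all four $T_\sigma$ are strictly decreasing. Hence $t_{\rm cut}=\mathbf t$, and Theorem 5.1 describes the whole cut locus.*
2. *If $p<2$, then some extremals lose optimality before one period, and some points with $z\ne0$ are reached by more than one minimizer.*

*Proof.* Both sets are regular. By Proposition 6.1, in case (SF) we may assume $\sigma_1=\sigma_2$. Let $p'=p/(p-1)$ and $\varepsilon=(m^*/m)^{p'}-1$. On $C_\sigma(m)$,
$$|\dot\theta|=|h_3|^{p'-1}=\Bigl(1-\frac{V(\theta)}{1+\varepsilon}\Bigr)^{1/p},$$
where $V=\cosh^{p'}\theta$ in case (SF) and $V=\cosh(p'\theta)$ in case (F). For $\theta>0$ we have $dV/d\theta=p'\sqrt{V(V-V^{-j})}$, with $j=1-2/p$ and $j=1$ respectively. The substitution $V=1+\varepsilon r$ gives
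$$T=\frac4{p'}\Bigl(\frac\varepsilon{1+\varepsilon}\Bigr)^{\frac12-\frac1p}\int_0^1\sqrt{\frac{1+\varepsilon}{1+\varepsilon r}}\ \sqrt{\frac{V-1}{V-V^{-j}}}\ \frac{dr}{\sqrt r\,(1-r)^{1/p}}.$$

Let $p\ge2$. The factor before the integral is nondecreasing in $\varepsilon$, and the first root is strictly increasing. The second root is nondecreasing, because $V-V^{-j}$ is concave for $j\ge0$ and vanishes at $V=1$. So $T$ is strictly decreasing in $m$.

Let $p<2$. As $\varepsilon\to0$, the integral has a positive limit, so $T\to+\infty$ as $m\to m^*$. Thus condition (a) of Theorem 4.2 fails, and so do (b) and (d). □

**Remark.** The failure for $p<2$ is not caused by low smoothness. The function $S$ is monotone with respect to inclusion of control sets, and replacing $U$ by $cU$ replaces $S(m)$ by $S(cm)/c$. So $S(m)$ depends continuously on $U$, among sets of the same kind, in the Hausdorff metric. Non-convexity of $S$ is therefore an open condition. Approximating the $\ell^p$ balls with $p$ slightly less than $2$, we obtain centrally symmetric sets with $C^\infty$ boundary of positive curvature, arbitrarily close to the disc, whose cut locus leaves the plane $z=0$.

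## 7 Conclusion

For regular control sets on SH(2), the equality of cut time and period and the planarity of the cut locus are both equivalent to convexity of the four functions $S_\sigma$. No reflection symmetry or explicit integration is needed. Strict convexity yields the cut locus and the number of minimizers. It holds for all left-invariant Randers and sub-Randers metrics, and for the standard $\ell^p$ norms with $2\le p<\infty$.

For all control sets of kind (F) or (SF), the distance is given by a finite-dimensional min–max formula. An explicit description of the cut locus when convexity fails, for instance for $1<p<2$, remains open.
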